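\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mb}{\boldsymbol}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\On}{\mathsf O(n;\R)}
\newcommand{\SP}{\mathsf{SP}(n)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Correctness of $\ell^4$-Norm Dictionary Learning\\ via a Single Moment Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the recovery theorem of Zhai, Yang, Liao, Wright, and Ma. The theorem says that maximizing the $\ell^4$-norm over the orthogonal group recovers an $n\times n$ dictionary from $p=\Omega(\theta n^2\ln n/\eps^2)$ Bernoulli-Gaussian samples, with mean squared error $O(\eps)$ and probability $1-1/p$. We bound the error by the square of the norm of one random $4$-linear form, and we bound that norm by expanding one of its moments. The argument uses no truncation of the data, no covering net, and no concentration theorem. Apart from elementary probability it needs only Birkhoff's theorem on doubly stochastic matrices. It also gives more than the original statement: the factor $\ln n$ is unnecessary, and for fixed $\theta$ the error is $O((n+\ln p)^2/p)$.
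\end{abstract}

\noindent\textbf{Keywords:} dictionary learning, $\ell^4$-norm, orthogonal group, moment method, doubly stochastic matrices

\section{Introduction and Overview}

\subsection{Motivation}

A basic task in data analysis is to find, from samples alone, a basis in which a class of signals is sparse. In the standard model for this task one observes
\begin{equation}\label{eq:model}
\mb Y=\mb D_o\mb X_o,\qquad \mb D_o\in\On,\qquad \mb X_o=[\mb x_1,\dots,\mb x_p]\in\R^{n\times p}.
\end{equation}
The entries of $\mb X_o$ are i.i.d.\ Bernoulli-Gaussian with parameter $\theta\in(0,1)$: each is standard normal with probability $\theta$ and zero otherwise. The dictionary $\mb D_o$ is identifiable only up to the group $\SP$ of signed permutation matrices. \citet{zhai} proposed to estimate its transpose by solving
\begin{equation}\label{eq:program}
\max_{\mb A}\ \|\mb A\mb Y\|_4^4\quad\text{subject to}\quad \mb A\in\On,
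\end{equation}
where $\|\cdot\|_4^4$ is the sum of the fourth powers of the entries. Their main theorem states that the global maximizers of \eqref{eq:program} are accurate once $p$ is of order $n^2\ln n$.

Their proof shows that the objective is uniformly close to its expectation. It truncates the data, estimates the resulting bias, computes two Lipschitz constants and an eighth moment, covers $\On$ by a fine net, and applies Bernstein's inequality on the net.\footnote{The estimate obtained in this way does not reach the stated sample size. For a deviation $\delta$, the Bernstein exponent in Appendix A.2 of \citet{zhai} is at most $3p\delta/(8n\ln^4p)$, and it has to offset a term larger than $n^2\ln p$ coming from the net. This needs $p\gtrsim n^3(\ln p)^5/\delta$. We prove the theorem with the stated sample size.} \citet{shen} also argue by uniform concentration over $\On$. They treat all integer exponents above $2$, and for the exponent $4$ their sample size is cubic in $n$. Our aim is a direct argument that explains why $n^2$ samples are enough.

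\subsection{Our Approach and Connection to Prior Works}

The objective is a sum over the rows of $\mb A$. Its random part is therefore controlled by one $4$-linear form $T$ on the unit sphere, whose dimension is $n-1$ rather than $n(n-1)/2$. We compare a maximizer with a nearby signed permutation. The expected objective falls \emph{quadratically} in the distance between them, whereas the random part changes at most \emph{linearly}. Cancelling one power of the distance bounds the squared error by a multiple of $\|T\|^2$. After this gain a crude estimate of $\|T\|$ suffices, and the multinomial theorem provides one. The ingredients have the following precedents; our contribution is to combine them into a short and complete proof.

\subsubsection{Independent Component Analysis and Tensor Perturbation}
The cancellation is the usual ``basic inequality'' argument of M-estimation \citep{vdg}. Bounds that are linear in the norm of the noise are known for orthogonally decomposable tensors \citep{mu,ay20}. The closest work in spirit is that of \citet{ay23}, who study independent component analysis through the error of the fourth moment tensor. They identify $n^2$ as the sample size at which maximizing the sample kurtosis over the sphere becomes consistent.

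\subsubsection{Norms of Random Tensors}
We do not claim our bound on $\|T\|$ as new. For fixed $\theta$, a sharper one follows from Theorem 2.1 of \citet{acs}, which is proved by generic chaining. Comparing the maximum of a form on the sphere with its $L^k$-norm is an idea of \citet{barvinok}, and \citet{dm} use moments to bound the injective norm of random tensors. Our scalar estimate is the textbook proof of Bernstein's inequality with the exponential series stopped at degree $k$; see \citet{latala} for general moment bounds of this kind.

\subsubsection{Doubly Stochastic Matrices}
The quadratic decrease of the expected objective is stated by \citet{zhai}, who round each column to its largest coordinate. That rule need not produce a permutation, as the orthogonal columns $(1/\sqrt2,1/2,1/2)$ and $(1/\sqrt2,-1/2,-1/2)$ show. The unitary version in \citet{ts} is stated only very near the maximum. We obtain the full statement from the theorem of \citet{birkhoff}, through an observation of \citet{mr}.

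\subsection{Main Results}

We measure the error of $\mb A\in\On$ by
\begin{equation}\label{eq:Delta}
\Delta(\mb A)\doteq\min_{\mb P\in\SP}\frac1n\|\mb A^*-\mb D_o\mb P\|_F^2
=\min_{\mb P\in\SP}\frac1n\|\mb A\mb D_o-\mb P\|_F^2 .
\end{equation}
The two minima agree because $\|\cdot\|_F$ is orthogonally invariant and $\SP$ is closed under transposition.

\begin{theorem}[Accuracy of Global Maximizers, informal version of Theorem \ref{thm:main}]
With probability at least $1-1/p$, every global maximizer $\hat{\mb A}$ of \eqref{eq:program} satisfies
\[
\Delta(\hat{\mb A})\lesssim\frac{(n+\ln p)^2}{\theta(1-\theta)^2\,p}.
\]
In particular, for each $\theta\in(0,1)$, the bound $\Delta(\hat{\mb A})\le\eps/(\theta(1-\theta))$ holds with this probability when $p=\Omega(\theta n^2/\eps^2)$.
\end{theorem}

\subsection{Notations}

We write $\mb A^*$ for the transpose and put $\beta\doteq\theta(1-\theta)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The vector $\mb x$ has the law of a column of $\mb X_o$. The centered fourth moment form of the sample is
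\begin{equation}\label{eq:T}
T(\mb u_1,\mb u_2,\mb u_3,\mb u_4)\doteq\sum_{j=1}^p\Big(\prod_{l=1}^4\ip{\mb u_l}{\mb x_j}-\E\prod_{l=1}^4\ip{\mb u_l}{\mb x}\Big).
\end{equation}
Its norm $\|T\|$ is the maximum of $|T|$ over quadruples of unit vectors. We abbreviate $T(\mb u,\mb u,\mb u,\mb u)$ to $T[\mb u]$.

\subsection{Organization of this Paper}

Section \ref{sec:analysis} states four lemmas and the main theorem, and compares the theorem with the original. Section \ref{sec:conclusion} concludes. Appendix \ref{app} contains the proofs.

\section{Key Analysis and Main Result}\label{sec:analysis}

\subsection{Expectation and Concentration of the Fourth Moment Form}

Two facts about the Bernoulli-Gaussian law are all that we use. The first is the formula of \citet{zhai} for the expected objective, written for one row.

\begin{lemma}[Moments of a Projection]\label{lem:moments}
For every unit vector $\mb u\in\R^n$ and every integer $m\ge1$,
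\[
\E\ip{\mb u}{\mb x}^4=3\theta^2+3\beta\|\mb u\|_4^4,
\qquad
\E\ip{\mb u}{\mb x}^{4m}\le\theta\,16^m(m!)^2 .
\]
\end{lemma}
\begin{proof}See \ref{pf:moments}.\end{proof}

\begin{lemma}[Tail Bound for $\|T\|$]\label{lem:tail}
If $k$ is an even integer with $4\le k\le\sqrt{\theta p}$, then
\[
\Prob\big(\|T\|>2^{11}k\sqrt{\theta p}\,\big)\le 2^{4n-k}.
\]
\end{lemma}
\begin{proof}See \ref{pf:tail}.\end{proof}

The bound is useful once $k$ exceeds $4n$, and it requires $k^2\le\theta p$. This is the origin of the sample size $n^2$.

\subsection{Stability of $\ell^4$-Norm Maximizers over $\On$}

The next two lemmas are deterministic.

\begin{lemma}[Rounding to a Signed Permutation]\label{lem:round}
For every $\mb W\in\On$ there is $\mb P\in\SP$ with
\[
\|\mb W-\mb P\|_F^2\le2\big(n-\|\mb W\|_4^4\big).
\]
In particular, $\Delta(\mb A)\le2$ for all $\mb A\in\On$.
\end{lemma}
\begin{proof}See \ref{pf:round}.\end{proof}

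\begin{lemma}[Error of a Global Maximizer]\label{lem:det}
For every realization of $\mb X_o$, every global maximizer $\hat{\mb A}$ of \eqref{eq:program} satisfies
\[
\Delta(\hat{\mb A})\le\Big(\frac{8\|T\|}{3\beta p}\Big)^2 .
\]
\end{lemma}
\begin{proof}See \ref{pf:det}.\end{proof}

\subsection{Main Statistical Result}

\begin{theorem}[Accuracy of Global Maximizers]\label{thm:main}
Let $n,p\ge1$ and $\theta\in(0,1)$, and let $\mb Y$ follow the model \eqref{eq:model}.
\begin{enumerate}
\item[(i)] For every even integer $k\ge4$, with probability at least $1-2^{4n-k}$, all global maximizers $\hat{\mb A}$ of \eqref{eq:program} satisfy
\[
\Delta(\hat{\mb A})\le\frac{2^{25}k^2}{\theta(1-\theta)^2\,p}.
\]
\item[(ii)] There is an absolute constant $K$ with the following property. If $\eps>0$ and
\begin{equation}\label{eq:samples}
p\ge K\,\theta\,\big(n+\ln(1/\beta)\big)^2/\eps^2,
\end{equation}
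then, with probability at least $1-1/p$, for every global maximizer $\hat{\mb A}$ of \eqref{eq:program} there is $\mb P\in\SP$ with
\[
\frac1n\|\hat{\mb A}^*-\mb D_o\mb P\|_F^2\le\frac{\eps}{\theta(1-\theta)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See \ref{pf:main}.\end{proof}

The theorem in Section 2.3 of \citet{zhai} asserts, for each $\theta\in(0,1)$ and $\eps\le1$, that $\Delta(\hat{\mb A})\le C\eps$ with probability at least $1-1/p$ when $p=\Omega(\theta n^2\ln n/\eps^2)$, for a constant $C>4/(3\beta)$. Part (ii) gives this for every such $C$. For $n=1$ there is nothing to prove. For $n\ge2$ we have $2\ln n\ge1$, so \eqref{eq:samples} follows from
\[
p\ \ge\ 2K\Big(1+\frac{\ln(1/\beta)}{n}\Big)^2\,\frac{\theta n^2\ln n}{\eps^2}.
\]
The leading factor is at most the absolute constant $8K$ when $n\ge\ln(1/\beta)$, and for all $n$ it is bounded in terms of $\theta$ alone.

\begin{remark}[Dependence on $\theta$ for Small $n$]
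Some dependence of this kind is unavoidable. Fix constants $c\ge1$ and $K'>0$. Take $n=2$, $C=c/\beta$, $\eps=1/(2C)$ and $p=\lceil K'\theta n^2\ln n/\eps^2\rceil$, and let $\theta\to0$. Then $1/p\to0$ while $\theta p$ stays bounded, so $\Prob(\mb X_o=\mb 0)=(1-\theta)^{2p}$ stays away from zero. On this event every $\mb A$ is a maximizer. If $\mb A\mb D_o$ is the rotation by $\pi/4$, then $\Delta(\mb A)=2-\sqrt2>C\eps$.
\end{remark}

\begin{remark}[Role of the Square in Lemma \ref{lem:det}]
Fix $n$ and $\theta$, and let $p\to\infty$ with $\eps$ proportional to $p^{-1/2}$, as the theorem permits. By the central limit theorem, even at the single point $\mb A=\mb D_o^*$, the normalized objective $\|\mb A\mb Y\|_4^4/(np)$ differs from its mean by more than $\eps$ with probability bounded away from zero. So the objective is not within $\eps$ of its mean with probability $1-1/p$. The square in Lemma \ref{lem:det} is what lets us cover this range.
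\end{remark}

\section{Conclusions and Discussions}\label{sec:conclusion}

The recovery theorem follows from one deterministic comparison and one moment estimate. The same argument removes the factor $\ln n$ and shows that, for fixed $n$ and $\theta$, the squared error decays like $1/p$ up to logarithms, where the original statement gives $1/\sqrt p$. Our numerical constants are very large, since they were chosen to make each line easy to check. The result concerns global maximizers only. It does not address whether the matching, stretching, and projection algorithm of \citet{zhai} finds one.

\appendix
\section{Proofs of Section \ref{sec:analysis}}\label{app}

\subsection{Proof of Lemma \ref{lem:moments}}\label{pf:moments}

Write $x_i=b_ig_i$ with all $b_i\sim\mathrm{Ber}(\theta)$ and $g_i\sim\mathcal N(0,1)$ independent. Given the $b_i$, the variable $\ip{\mb u}{\mb x}$ is centered Gaussian with variance $V=\sum_ib_iu_i^2\in[0,1]$. Moreover $\E V=\theta$ and $\operatorname{Var}V=\beta\|\mb u\|_4^4$. Hence $\E\ip{\mb u}{\mb x}^4=3\,\E V^2=3\theta^2+3\beta\|\mb u\|_4^4$. Since $V^{2m}\le V$, we also have
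\[
\E\ip{\mb u}{\mb x}^{4m}=\E V^{2m}\cdot\prod_{i=1}^m(4i-3)(4i-1)\le\theta\,16^m(m!)^2 .\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:tail}}\label{pf:tail}

Put $r=\sqrt{\theta p}$, so that $k\le r$.

\paragraph{Fixed vectors.}
Fix unit vectors $\mb u_1,\dots,\mb u_4$. Then $T(\mb u_1,\dots,\mb u_4)$ is a sum of $p$ independent copies of $\xi=Z-\E Z$, where $Z=\prod_l\ip{\mb u_l}{\mb x}$. The inequalities of Minkowski and H\"older, with Lemma \ref{lem:moments}, give
\[
\E|\xi|^m\le2^m\,\E|Z|^m\le\theta\,32^m(m!)^2 .
\]
Let $a_m=\E\xi^m/\big(m!\,(64r)^m\big)$, so that $a_0=1$ and $a_1=0$. For $2\le m\le k$ we have $m!\le2r^{m-2}$, and so
\[
|a_m|\le\frac{\theta\,m!}{(2r)^m}\le\frac{2^{1-m}\theta}{r^2}=\frac{2^{1-m}}{p}.
\]
By the multinomial theorem and independence,
\[
\frac{\E\,T(\mb u_1,\dots,\mb u_4)^k}{k!\,(64r)^k}
=\sum_{m_1+\dots+m_p=k}a_{m_1}\cdots a_{m_p}
\le\Big(\sum_{m=0}^k|a_m|\Big)^p\le\Big(1+\frac1p\Big)^p\le e .
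\]
As $e\,k!\le k^k$ for $k\ge4$, this yields
\begin{equation}\label{eq:fixed}
\E\,T(\mb u_1,\dots,\mb u_4)^k\le(64kr)^k .
\end{equation}

\paragraph{Averaging over the sphere.}
Let $\mb s$ be uniform on the unit sphere of $\R^n$. By rotation invariance, every linear form $\ell$ satisfies
\begin{equation}\label{eq:linear}
\max_{\|\mb u\|_2=1}\ell(\mb u)^k=\kappa\,\E_{\mb s}\,\ell(\mb s)^k,
\end{equation}
where $1/\kappa$ is the $k$th moment of one coordinate of $\mb s$. The length and direction of a standard Gaussian vector $\mb g\in\R^n$ are independent, so
\[
\kappa=\frac{\E\|\mb g\|_2^k}{\E g_1^k}=\frac{n(n+2)\cdots(n+k-2)}{1\cdot3\cdots(k-1)}
\le\prod_{i=1}^k\frac{n-1+i}{i}=\binom{n+k-1}{k}\le2^{n+k}.
\]
Apply \eqref{eq:linear} to the four arguments of $T$ in turn. With $\mb s_1,\dots,\mb s_4$ independent copies of $\mb s$, independent also of $\mb X_o$, we get
\[
\|T\|^k\le\kappa^4\,\E_{\mb s_1,\dots,\mb s_4}\,T(\mb s_1,\dots,\mb s_4)^k .
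\]
Take the expectation over $\mb X_o$ and exchange the two expectations, which is allowed because $k$ is even. By \eqref{eq:fixed},
\[
\E\|T\|^k\le2^{4(n+k)}(64kr)^k=2^{4n}(2^{10}kr)^k .
\]
Markov's inequality now gives $\Prob(\|T\|>2^{11}kr)\le2^{4n-k}$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:round}}\label{pf:round}

Birkhoff's theorem states that a nonnegative square matrix whose rows and columns all sum to $1$ is a convex combination of permutation matrices. It applies to $\mb M=(w_{ij}^2)$. Thus $\|\mb W\|_4^4=\ip{\mb M}{\mb M}$ is a convex combination of the numbers $\sum_iw_{i,\pi(i)}^2$, where $\pi$ runs over all permutations. For some $\pi$ we therefore have
\[
\|\mb W\|_4^4\le\sum_iw_{i,\pi(i)}^2\le\sum_i|w_{i,\pi(i)}|=\ip{\mb W}{\mb P},
\]
where $\mb P\in\SP$ carries the sign of $w_{i,\pi(i)}$ in position $(i,\pi(i))$, with either sign for a zero entry. The claim follows from $\|\mb W-\mb P\|_F^2=2n-2\ip{\mb W}{\mb P}$.\hfill$\square$

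\subsection{Proof of Lemma \ref{lem:det}}\label{pf:det}

Let $\mb W=\hat{\mb A}\mb D_o$, and take $\mb P$ from Lemma \ref{lem:round}. Denote their rows by $\mb w_i$ and $\mb v_i$; all are unit vectors. By \eqref{eq:T} and Lemma \ref{lem:moments},
\[
\|\mb W\mb X_o\|_4^4=3\theta^2np+3\beta p\|\mb W\|_4^4+\sum_iT[\mb w_i].
\]
The same identity holds for $\mb P$, with $\|\mb P\|_4^4=n$. Since $\mb P\mb D_o^*$ is feasible in \eqref{eq:program}, we have $\|\mb W\mb X_o\|_4^4\ge\|\mb P\mb X_o\|_4^4$. Changing one argument of $T$ at a time shows that $T[\mb w_i]-T[\mb v_i]\le4\|T\|\,\|\mb w_i-\mb v_i\|_2$. Together with Lemma \ref{lem:round} and the Cauchy--Schwarz inequality, these facts give
\[
\frac{3\beta p}{2}\|\mb W-\mb P\|_F^2
\le3\beta p\big(n-\|\mb W\|_4^4\big)
\le\sum_i\big(T[\mb w_i]-T[\mb v_i]\big)
\le4\sqrt n\,\|T\|\,\|\mb W-\mb P\|_F .
\]
Hence $\|\mb W-\mb P\|_F/\sqrt n\le8\|T\|/(3\beta p)$, and \eqref{eq:Delta} finishes the proof.\hfill$\square$

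\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Put $N=\theta(1-\theta)^2p=\beta^2p/\theta$.

(i) If $k^2>\theta p$, the claimed bound exceeds $2$ and holds by Lemma \ref{lem:round}. Otherwise Lemmas \ref{lem:tail} and \ref{lem:det} show that, with probability at least $1-2^{4n-k}$,
\[
\Delta(\hat{\mb A})\le\frac{64}{9}\cdot\frac{2^{22}k^2\theta p}{\beta^2p^2}\le\frac{2^{25}k^2}{N}.
\]

(ii) Take $K=2^{64}$, and put $L=n+\ln(1/\beta)$ and $\tau=\eps/\beta$. We must show that $\Delta(\hat{\mb A})\le\tau$, so by Lemma \ref{lem:round} we may assume $\tau<2$. Condition \eqref{eq:samples} reads $2^{32}L/\sqrt N\le\tau$. In particular $1\le L\le\sqrt N$.

Let $k$ be the least even integer with $k\ge4n+\log_2p$, so that $2^{4n-k}\le1/p$. From $p\le N/\beta^2$ and $\log_2N\le3N^{1/4}$ we get
\[
k\le4n+2+2\log_2(1/\beta)+\log_2N\le6L+3N^{1/4}\le9L^{1/2}N^{1/4}.
\]
By (i), with probability at least $1-1/p$,
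\[
\Delta(\hat{\mb A})\le\frac{81\cdot2^{25}L}{\sqrt N}\le\frac{2^{32}L}{\sqrt N}\le\tau .\tag*{$\square$}
\]

\begin{thebibliography}{99}

\bibitem[Al-Ghattas et al.(2025)]{acs}
O.~Al-Ghattas, J.~Chen, and D.~Sanz-Alonso.
Sharp concentration of simple random tensors. arXiv:2502.16916, 2025.

\bibitem[Auddy and Yuan(2020)]{ay20}
A.~Auddy and M.~Yuan.
Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024, 2020.

\bibitem[Auddy and Yuan(2023)]{ay23}
A.~Auddy and M.~Yuan.
Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.

\bibitem[Barvinok(2002)]{barvinok}
A.~Barvinok.
Estimating maximum by moments for functions on orbits. arXiv:math/0201020, 2002.

\bibitem[Birkhoff(1946)]{birkhoff}
G.~Birkhoff.
Tres observaciones sobre el \'algebra lineal. \emph{Univ. Nac. Tucum\'an Rev. Ser. A}, 5:147--151, 1946.

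\bibitem[Dartois and McKenna(2026)]{dm}
S.~Dartois and B.~McKenna.
A moment-based approach to the injective norm of random tensors. arXiv:2603.01342, 2026.

\bibitem[Lata{\l}a(1997)]{latala}
R.~Lata{\l}a.
Estimation of moments of sums of independent real random variables. \emph{Annals of Probability}, 25(3):1502--1513, 1997.

\bibitem[Marcus and Ree(1959)]{mr}
M.~Marcus and R.~Ree.
Diagonals of doubly stochastic matrices. \emph{Quarterly Journal of Mathematics}, 10:296--302, 1959.

\bibitem[Mu et al.(2017)]{mu}
C.~Mu, D.~Hsu, and D.~Goldfarb.
Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors. arXiv:1705.10404, 2017.

\bibitem[Shen et al.(2020)]{shen}
Y.~Shen, Y.~Xue, J.~Zhang, K.~B. Letaief, and V.~Lau.
Complete dictionary learning via $\ell_p$-norm maximization. arXiv:2002.10043, 2020.

\bibitem[Taner and Studer(2026)]{ts}
S.~Taner and C.~Studer.
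Learning sparsifying transforms for mmWave communication via $\ell^4$-norm maximization. arXiv:2601.04980, 2026.

\bibitem[van de Geer(2000)]{vdg}
S.~van de Geer.
\emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem[Zhai et al.(2020)]{zhai}
Y.~Zhai, Z.~Yang, Z.~Liao, J.~Wright, and Y.~Ma.
Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. \emph{Journal of Machine Learning Research}, 21(165):1--68, 2020. arXiv:1906.02435.

\end{thebibliography}

\end{document}
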